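\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Par}{\mathcal{P}}
\DeclareMathOperator*{\avg}{avg}

\title{When conventional order turns glassy: The error of the min-max prescription for many-component spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The min-max prescription of Baldwin and Swingle computes the free energy of a mean-field spin glass by eliminating the disorder separately at each value of the conventional order parameters.
We determine how large the spins can be before this fails.
Consider $N$ spins with at most $e^{\alpha N}$ states each, Gaussian all-to-all $p$-spin interactions of bounded variance per site, and any permutation-symmetric deterministic Hamiltonian.
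For $\alpha N$ Curie-Weiss ferromagnets coupled by disorder, the prescription is wrong throughout the ordered phase, and its limiting error is the free energy of a second spin glass formed by the conventional order parameter.
This example is optimal up to a logarithm: at fixed $p$ and temperature, and for small $\alpha$, the worst error per site as $N\to\infty$ lies between constant multiples of $\sqrt{\alpha}$ and $\sqrt{\alpha}\log(1/\alpha)$.
A second example shows that the worst error ceases to be small at inverse temperatures of order $\sqrt{\log(1/\alpha)}$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Opening remarks}

A mean-field spin glass can have both ``replica'' order parameters, which describe correlations between copies of the system, and ``conventional'' ones, which describe a single copy.
Baldwin and Swingle~\cite{BS} proposed that the free energy is found by maximizing the action over the former and only then minimizing over the latter.
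For spins with a fixed number $M$ of components, this is now a theorem.
Panchenko~\cite{PanVector} and Chen~\cite{Chen} treated convex covariances.
Boursier, Chen, Ho, Issa and Mourrat~\cite{BCHIM} removed convexity by taking the conventional order parameter to be the entire empirical distribution of the spins.

The restriction to fixed $M$ is flagged in Ref.~\cite{BS}, because path integrals for quantum models need $M\to\infty$.
It enters at the step that defines the prescription, in which the disorder average is taken inside the minimization.
That step is justified by counting: the conventional order parameter takes only $e^{o(N)}$ values, too few for any of them to profit from a fluctuation of the disorder.
For Ising components, the count succeeds when $M^2\log N\ll N$ if one uses the self-overlap, and when $2^M\log N\ll N$ if one uses the empirical distribution.

Here we show that the prescription actually breaks down at $M\propto N$, and we find the size of the error up to a logarithm.
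Large $M$ has been studied before in particular models.
The Trotter limit was treated for transverse-field models in Refs.~\cite{AB,MW}.
Growing numbers of components were treated for the spherical 2-spin glass~\cite{HK} and for matrix inference~\cite{BKR}.
We do not know of an earlier example in which the prescription fails because of the size of $M$, or of a general bound on its error.

Two limitations should be stated at the outset.
First, we keep the variance of the random energy per \emph{site} bounded as $M$ grows, as happens in the Trotter limit, and we measure errors per site.
Refs.~\cite{HK,BKR} work per component, and their results neither contain ours nor follow from them.
Second, each spin takes finitely many values, although that number may grow with $N$.

\subsection{An example --- a rigid ferromagnet}\label{sec:rigid}

Fix $p\ge2$, and let $\I$ be the set of ordered $p$-tuples $I=(i_1,\dots,i_p)$ of distinct sites.
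For spins $\sigma_i\in\{\pm1\}^M$, take the random part of $-\beta H$ to be
\begin{equation}\label{eq:ising}
X(\sigma)=\frac{\gamma}{M^{p/2}}\sum_{I\in\I}\sum_{\tau_1\cdots\tau_p}J_I^{\tau_1\cdots\tau_p}\sigma_{i_1}(\tau_1)\cdots\sigma_{i_p}(\tau_p),\qquad \gamma^2=\frac{vN}{|\I|},
\end{equation}
with independent standard Gaussian couplings.
In the conventions of Ref.~\cite{BS}, $v=\beta^2/2$.
Tuples with a repeated site form a fraction $O(1/N)$ of all tuples, so
\begin{equation}\label{eq:cov}
\E X(\sigma)X(\sigma')=vNq(\sigma,\sigma')^p+O(1).
\end{equation}
Here and below $q$ is the normalized overlap of two arrays of signs.
For even $p$ this covariance satisfies the convexity condition of Ref.~\cite{BS}.

Suppose that an infinitely strong ferromagnetic coupling forces all $N$ spins to equal one vector $x\in\{\pm1\}^M$.
The conventional order parameter is the magnetization $x$.
Once it is fixed, a single configuration remains, and its energy has mean zero.
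The prescription therefore predicts $\E\log Z=0$, where $Z=2^{-M}\sum_x e^{X(x)}$.

However, Eq.~\eqref{eq:cov} says that $x$ is itself an Ising $p$-spin glass.
Let $\Par(s)$ be the limit of $n^{-1}\E\log(2^{-n}\sum_x e^{Y(x)})$ for $n$ Ising spins with covariance $snq^p$, which is given by the Parisi formula~\cite{PanBook}.
If $M=\lfloor\alpha N\rfloor$, the true value of $N^{-1}\E\log Z$ tends to $\alpha\Par(v/\alpha)$.
For small $\alpha$ this is of order $\sqrt{v\alpha}$.
The disorder selects the direction of the magnetization, as in the argument of Imry and Ma~\cite{IM}, but there are now enough directions for the gain to be extensive.

This example uses only $M$ bits of conventional order.
A self-overlap matrix has of order $M^2$ entries, and an empirical distribution can hold nearly $NM$ bits.
One might therefore expect other models to fail much sooner.
We shall see that at fixed temperature none does.

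\subsection{Summary of results}

Let each spin take values in a finite alphabet $\A$.
Let $\phi$ map $\A^p$ into the unit ball of a Euclidean space $\mathcal H$, and set
\begin{equation}\label{eq:model}
X(\sigma)=\gamma\sum_{I\in\I}J_I\cdot\phi(\sigma_I),\qquad Z=\sum_\sigma\Pi(\sigma)e^{X(\sigma)}.
\end{equation}
Here $\sigma_I=(\sigma_{i_1},\dots,\sigma_{i_p})$, the $J_I$ are independent standard Gaussian vectors in $\mathcal H$, and $\gamma$ is as in Eq.~\eqref{eq:ising}.
The distribution $\Pi$ is the normalized Boltzmann weight of the deterministic Hamiltonian.
We require only that it be invariant under permutations of the sites.
Every correlation matrix allowed in Ref.~\cite{BS} gives a covariance of this form, up to $O(1)$ terms, for suitable $\phi$ and $v$.
No convexity is assumed.

A \emph{sector} is the set of configurations with a given empirical distribution $\mu$.
Let $U_\mu$ be the uniform distribution on the sector, $\Pi(\mu)$ its total weight, and $Z_\mu=\sum_\sigma U_\mu(\sigma)e^{X(\sigma)}$.
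Then $Z=\sum_\mu\Pi(\mu)Z_\mu$.

We use the following consequence of Theorem 2.4 of Ref.~\cite{BCHIM}.\footnote{Represent the letters as basis vectors of $\mathbb R^{\A}$, with covariance function $\xi(Q)=\sum_{a,a'\in\A^p}\phi(a)\cdot\phi(a')\prod_jQ_{a_ja'_j}$. Dropping tuples with repeated sites changes $\E\log Z_\mu$ by $O(1)$, and the self-overlap correction of Ref.~\cite{BCHIM} is constant on a sector. In their notation, $W(\mu)=\frac v2\int\|\phi\|^2d\mu^{\otimes p}-f^\mu(v/2,0)$.}
For fixed $\A$, $\phi$ and $v$, there is a function $W$ on the probability distributions on $\A$ such that
\begin{equation}\label{eq:W}
N^{-1}\E\log Z_{\mu_N}\to W(\mu)\qquad\text{whenever }\mu_N\to\mu.
\end{equation}
The quantity $-W(\mu)/\beta$ is given there as a supremum over overlap paths, so it is the outcome of the inner step of the prescription.
The outer step treats it as a deterministic energy for $\mu$.
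The error of the prescription is thus
\begin{equation}\label{eq:error}
\Err=\frac1N\E\log Z-\frac1N\log\sum_\mu\Pi(\mu)e^{NW(\mu)}.
\end{equation}
When there are $e^{o(N)}$ sectors, the sum can be replaced by its largest term, which is the usual minimization of the free energy.
We keep the whole sum so that the entropy of the sectors is not counted as an error.
The worst case is
\begin{equation}
\omega(v,\alpha)=\limsup_{N\to\infty}\ \sup\big\{|\Err|:\ |\A|\le e^{\alpha N},\ \text{any }\phi,\ \text{any }\Pi\big\}.
\end{equation}
Throughout, $p\ge2$ is fixed, $v>0$, and $0<\alpha\le1$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Take the disorder of Eq.~\eqref{eq:ising} with $M=\lfloor\alpha N\rfloor$.

(a) Under $\Pi$, let the $M$ components be independent Curie-Weiss ferromagnets with dimensionless coupling $\kappa>1$ and magnetization $m=\tanh\kappa m>0$.
Then, as $N\to\infty$ through odd values,
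\begin{equation}\label{eq:exact}
\Err\to\alpha\,\Par\big(vm^{2p}/\alpha\big)>0.
\end{equation}
Consequently $\omega(v,\alpha)\ge\frac16\sqrt{v\alpha}$ whenever $\alpha\le v/10$.

(b) Another choice of $\Pi$ gives
\begin{equation}\label{eq:lowT}
\omega(v,\alpha)\ge\frac v2-\sqrt{2v\log\lceil4v/\alpha\rceil}.
\end{equation}
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $C$, depending only on $p$, such that
\begin{equation}\label{eq:upper}
\omega(v,\alpha)\le Ce^{Cv}\sqrt{v\alpha}\,\log(e/\alpha).
\end{equation}
\end{theorem}

At fixed $v$, the prescription is therefore exact in the limit for every sequence of models with $\log|\A|=o(N)$, and it fails for some model at every $\alpha>0$.
The exponential dependence on $v$ in Eq.~\eqref{eq:upper} is also necessary.
Put $v=b\log(1/\alpha)$ and let $\alpha\to0$.
Then $\omega\to0$ if $b<1/(2C)$.
If $b>8$, Eq.~\eqref{eq:lowT} shows that $\omega$ stays above a positive fraction of its largest possible value $v/2$.

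Both examples involve deterministic interactions between different sites.
Part (b) of the next result shows that single-site terms, as in the Hamiltonians of Sec.~4 of Ref.~\cite{BS}, cannot break the min-max formula at fixed $v$.

\begin{theorem}[Uniformity in the alphabet]\label{thm:uniform}
Fix $v$. As $N\to\infty$, uniformly over finite alphabets $\A$, maps $\phi$, and distributions $P$ on $\A$:

(a) $\max_\mu|N^{-1}\E\log Z_\mu-W(\mu)|\to0$, where $\mu$ ranges over sectors.

(b) If $\Pi=P^{\otimes N}$, then $N^{-1}\E\log Z-\max_\mu[W(\mu)-D(\mu\|P)]\to0$, where $\mu$ ranges over all distributions on $\A$ and $D$ is relative entropy.
\end{theorem}

For instance, the Trotterized transverse-field $p$-spin model has $\phi(a)=M^{-1}\sum_\tau\prod_ja_j(\tau)$ and $v=\beta^2/2$ for every $M$.
Part (b) implies that its limits $M\to\infty$ and $N\to\infty$ commute, in agreement with Refs.~\cite{AB,MW}.

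Theorem~\ref{thm:uniform} is proved in App.~\ref{app:uniform}, without use of the other two theorems.
By part (a), we may replace $\Err$ with
\begin{equation}
\Err_0=\frac1N\E\log Z-\frac1N\log\sum_\mu\Pi(\mu)e^{\E\log Z_\mu},
\end{equation}
and we do so from now on.
Jensen's inequality gives $0\le\E\log Z_\mu\le vN/2$ and $0\le\Err_0\le v/2$.
The two examples are analyzed in Secs.~\ref{sec:CW} and~\ref{sec:blocks}, and Theorem~\ref{thm:upper} is proved in Sec.~\ref{sec:upper}.

\section{Coupled Curie-Weiss ferromagnets}\label{sec:CW}

We first recall two consequences of Gaussian integration by parts~\cite{PanBook}.
Let $X$ and $\hat X$ be independent centered Gaussian processes with covariances $\Gamma$ and $\hat\Gamma$, and let $d(\sigma)$ be deterministic.
Put $X_t=\sqrt{1-t}\,X+\sqrt t\,\hat X$.
Write $\langle\cdot\rangle_t$ for the average over independent samples $\sigma,\sigma'$ from $G_t\propto\Pi e^{X_t+td}$.
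Then
\begin{equation}\label{eq:interp}
\frac{d}{dt}\E\log\sum_\sigma\Pi e^{X_t+td}=\frac12\E\Big\langle2d(\sigma)+(\hat\Gamma-\Gamma)(\sigma,\sigma)-(\hat\Gamma-\Gamma)(\sigma,\sigma')\Big\rangle_t.
\end{equation}
Thus changing all covariances by $O(1)$ changes $\E\log Z$ by $O(1)$, and lowering them at fixed variances cannot lower $\E\log Z$.
Next, suppose that $X_t$ has variances at most $vN$, and that $\Xi$ is centered and jointly Gaussian with $X_t$, with variances at most $c^2vN$. Then
\begin{equation}\label{eq:ibp}
\E\langle\Xi(\sigma)\rangle_t=\E\big\langle\operatorname{Cov}\big(\Xi(\sigma),X_t(\sigma)-X_t(\sigma')\big)\big\rangle_t\le2cvN.
\end{equation}

We also need two standard facts about the Ising $p$-spin model:
\begin{equation}\label{eq:parisi}
\Par(s)=\frac s2\quad\text{for }s<\frac12,\qquad\Par(s)\ge\sqrt{\frac{s}{2\pi}}-\log2\quad\text{for all }s.
\end{equation}
Since $q^p\le q^2$ and $\Par(s)\le s/2$, it suffices to check them for $p=2$, where $Y(x)=\sqrt{s/n}\sum_{ij}J_{ij}x_ix_j$.
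The first is then the theorem of Aizenman, Lebowitz and Ruelle~\cite{ALR}.
For the second, set half of the spins to $+1$ and align each remaining spin with the field from that half.
This field has variance $s$, so the resulting configuration has $\E Y=n\sqrt{s/2\pi}$.
As $\Par$ is non-decreasing, it is positive for all $s>0$.

Now take
\begin{equation}
\Pi(\sigma)\propto\exp\Big[\frac{\kappa N}{2}\sum_{\tau=1}^Mm_\tau(\sigma)^2\Big],\qquad m_\tau(\sigma)=\frac1N\sum_i\sigma_i(\tau).
\end{equation}
Let $x(\sigma)\in\{\pm1\}^M$ be the vector of signs of the $m_\tau$.
For odd $N$ it is well defined, and it is uniformly distributed under $\Pi$.
Let $Y(x)$ be a centered Gaussian process with covariance $vNm^{2p}q(x,x')^p$.
Call a pair of configurations \emph{$\epsilon$-bad} if $|q(\sigma,\sigma')-m^2q(x(\sigma),x(\sigma'))|>\epsilon$.

\begin{lemma}\label{lem:replace}
Suppose that two independent samples from a distribution $\Pi'$ are $\epsilon$-bad with probability at most $e^{-\Lambda N}$. Then
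\[
\frac1N\E\log\sum_\sigma\Pi'e^{X}=\frac v2(1-m^{2p})+\frac1N\E\log\sum_\sigma\Pi'e^{Y(x(\sigma))}+O\Big(\epsilon+\frac1\Lambda+\frac1N\Big),
\]
with a constant depending only on $p$ and $v$.
\end{lemma}

\begin{proof}
Use Eq.~\eqref{eq:interp} with $\hat X=Y(x(\sigma))$ and $d=vN(1-m^{2p})/2$.
The one-replica terms cancel.
The two-replica term is $O(\epsilon N+1)$ on pairs that are not bad, and $O(N)$ on bad pairs.
By Eq.~\eqref{eq:ibp} and Jensen's inequality,
\[
\E D(G_t\|\Pi')=\E\langle X_t\rangle_t-\E\log\sum_\sigma\Pi'e^{X_t}\le2vN.
\]
The entropy inequality $G_t^{\otimes2}(\text{bad})\le[2D(G_t\|\Pi')+\log2]/(\Lambda N)$ then shows that bad pairs have mean Gibbs weight $O(1/\Lambda)$.
\end{proof}

We apply the lemma both to $\Pi$ and to individual sectors.
Say that a probability is \emph{negligible} if, for every fixed $\Lambda$, it is eventually below $e^{-\Lambda N}$.

First let $\sigma$ and $\sigma'$ be independent samples from $\Pi$, and fix $\delta>0$.
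In a Curie-Weiss model, $|m_\tau|$ is within $\delta$ of $m$ except with probability $e^{-cN}$.
Given the magnetizations, the signs in component $\tau$ are arranged uniformly at random.
Concentration for random permutations~\cite{Ledoux} then shows that
\begin{equation}\label{eq:column}
\frac1N\sum_i\sigma_i(\tau)\sigma'_i(\tau)=m^2x_\tau x'_\tau+O(\delta)
\end{equation}
except with probability $e^{-cN}$, where $c>0$ depends on $\delta$ and $\kappa$.
The components are independent, so more than $\delta M$ of them violate Eq.~\eqref{eq:column} with probability at most $2^Me^{-c\delta MN}$.
Thus $\epsilon$-bad pairs are negligible for every $\epsilon>0$, and Lemma~\ref{lem:replace} gives
\begin{equation}\label{eq:true}
\frac1N\E\log Z\to\frac v2(1-m^{2p})+\alpha\Par(vm^{2p}/\alpha).
\end{equation}

Next draw a sector from $\Pi$, and then draw two independent configurations from that sector.
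Equivalently, draw $\sigma$ from $\Pi$ and put $\sigma'=\sigma\circ\pi$ for a uniform permutation $\pi$.
The chance that $\pi$ has at least $\delta N$ fixed points is at most $1/\lceil\delta N\rceil!$, which is negligible.
Condition on any other $\pi$.
The components are still independent.
Given $m_\tau$, the left side of Eq.~\eqref{eq:column} has mean $m_\tau^2+O(\delta+1/N)$, and exchanging two signs changes it by at most $8/N$.
The previous argument therefore applies, and $\sum_\mu\Pi(\mu)U_\mu^{\otimes2}(\epsilon\text{-bad})$ is negligible.

By Markov's inequality, for any fixed $\epsilon$ and $\Lambda$, Lemma~\ref{lem:replace} applies to $\Pi'=U_\mu$ outside a set of sectors of negligible weight.
Since $x$ is constant on a sector, the term containing $Y$ vanishes.
The exceptional sectors do not matter, because $\E\log Z_\mu\le vN/2$.
Hence
\begin{equation}\label{eq:predicted}
\frac1N\log\sum_\mu\Pi(\mu)e^{\E\log Z_\mu}\to\frac v2(1-m^{2p}).
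\end{equation}

Subtracting Eq.~\eqref{eq:predicted} from Eq.~\eqref{eq:true} proves Eq.~\eqref{eq:exact}.
Letting $\kappa\to\infty$ and using Eq.~\eqref{eq:parisi}, we find
\begin{equation}
\omega(v,\alpha)\ge\sqrt{\frac{v\alpha}{2\pi}}-\alpha\log2.
\end{equation}
This is at least $\frac16\sqrt{v\alpha}$ when $\alpha\le v/10$, which proves Theorem~\ref{thm:lower}(a).

\section{Collections of rigid ferromagnets}\label{sec:blocks}

At low temperature one can do better by giving the system many independent magnetizations.
Let $L=\lceil4v/\alpha\rceil$, and let $N$ be a multiple of $L$.
To sample from $\Pi$, divide the sites uniformly at random into $L$ groups of equal size.
Then draw independent uniform vectors $x^1,\dots,x^L\in\{\pm1\}^M$, and give every spin in group $\ell$ the value $x^\ell$.

For a fixed division into groups, $q(\sigma,\sigma')$ equals the overlap of the two arrays of $LM$ signs.
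By Eq.~\eqref{eq:cov}, those signs form an Ising $p$-spin model with $s=vN/(LM)\to v/(L\alpha)\le1/4$.
Concavity of the logarithm and Eq.~\eqref{eq:parisi} give
\begin{equation}
\liminf_{N\to\infty}\frac1N\E\log Z\ge L\alpha\,\Par\Big(\frac{v}{L\alpha}\Big)=\frac v2.
\end{equation}
The full system thus has enough entropy to reach its annealed free energy.

A single sector has far less.
It contains at most $L^N$ configurations, and each $X(\sigma)$ has variance $vN$. Therefore
\begin{equation}
\E\log Z_\mu\le\E\max_{\sigma\in\mu}X(\sigma)\le N\sqrt{2v\log L}.
\end{equation}
The difference of these two bounds is Eq.~\eqref{eq:lowT}, which proves Theorem~\ref{thm:lower}(b).

\section{The general upper bound}\label{sec:upper}

\subsection{Counting sectors --- naive attempt}

Each $\log Z_\mu$ is a $\sqrt{vN}$-Lipschitz function of the couplings.
If there are $\mathcal N$ sectors, Gaussian concentration gives
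\begin{equation}
\Err_0\le\frac1N\E\max_\mu\big(\log Z_\mu-\E\log Z_\mu\big)\le\sqrt{\frac{2v\log\mathcal N}{N}}.
\end{equation}
No improvement of the second inequality can prove Theorem~\ref{thm:upper}, because the middle expression is large.
To see this, take the model of Eq.~\eqref{eq:ising}.
The process $\sqrt{2\pi M/v}\,X$ is a $p$-spin model of $NM$ spins with $s=2\pi$, so Eq.~\eqref{eq:parisi} gives $\E\max_\sigma X\ge cN\sqrt{vM}$ for large $N$.
The sector of the maximizer has at most $N!$ elements.
The middle expression is thus at least $c\sqrt{vM}-\log N-v/2$, which diverges once $M\gg\log^2N$.

We must therefore use the fact that $\Pi$ does not depend on the disorder.
We first replace each sector by a model with a bounded alphabet.
We then show that its free energy depends mainly on a few directions in $\mathcal H$, each specified by $p$ letters.
It is these letters that we count.

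\subsection{Reduction to a bounded alphabet}

The following lemma is proved in App.~\ref{app:regularity}.
It combines the weak regularity lemma of Frieze and Kannan~\cite{FK} with the conditioning argument of Refs.~\cite{Montanari,RT}, which was applied to deterministic mean-field free energies in Ref.~\cite{JKR}.

\begin{lemma}\label{lem:reg}
For every $\epsilon>0$ there are $L$ and $N_0$, depending only on $p$ and $\epsilon$, with the following property.
Given any $\A$, $\phi$ and distribution $P$ on $\A$, one can partition $\A$ into $L$ cells, some possibly empty, so that
\begin{equation}
\avg_{I\in\I}\big\|\big\langle\phi(\sigma_I)-\bar\phi(\sigma_I)\big\rangle_G\big\|\le\epsilon\Big(1+\frac{D(G\|P^{\otimes N})}{N}\Big)
\end{equation}
for all $N\ge N_0$ and all distributions $G$ on $\A^N$.
Here $\bar\phi$ is the average of $\phi$ under $P^{\otimes p}$ over each product of cells, taken to be zero on products of measure zero.
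\end{lemma}

Apply the lemma to each sector with $P=\mu$, and call the result $\bar\phi^\mu$.
Let $\hat\phi^\mu$ be any map into the unit ball that is within $\epsilon$ of $\bar\phi^\mu$ everywhere.
For $\sigma$ in sector $\mu$, define
\begin{equation}
\hat X(\sigma)=\gamma\sum_IJ_I\cdot\hat\phi^\mu(\sigma_I),\qquad d_\mu=\frac{vN}{2}\avg_I\big(\|\phi(\sigma_I)\|^2-\|\hat\phi^\mu(\sigma_I)\|^2\big).
\end{equation}
The number $d_\mu$ is the same for all $\sigma$ in the sector.
Let $\hat Z_\mu$ be defined as $Z_\mu$, with $\hat X$ in place of $X$.

\begin{lemma}\label{lem:coarse}
For $N\ge N_0$ and every permutation-invariant $\Pi$,
\begin{equation}
\Big|\E\log\sum_\mu\Pi(\mu)Z_\mu-\E\log\sum_\mu\Pi(\mu)e^{d_\mu}\hat Z_\mu\Big|\le\epsilon v(3+4v)N.
\end{equation}
\end{lemma}

\begin{proof}
Use Eq.~\eqref{eq:interp} with an independent copy of $\hat X$ and with $d(\sigma)=d_{\mu(\sigma)}$.
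The one-replica terms cancel, and the derivative is
\[
\frac{vN}2\,\E\avg_I\Big(\|\langle\phi(\sigma_I)\rangle_t\|^2-\|\langle\hat\phi^{\mu(\sigma)}(\sigma_I)\rangle_t\|^2\Big).
\]
Let $G_\mu$ be $G_t$ conditioned on sector $\mu$.
By the triangle inequality, the derivative has absolute value at most
\begin{equation}\label{eq:deriv}
vN\,\E\sum_\mu G_t(\mu)\avg_I\big\|\big\langle\phi(\sigma_I)-\hat\phi^\mu(\sigma_I)\big\rangle_{G_\mu}\big\|.
\end{equation}
The measure $\mu^{\otimes N}$ is constant on the sector and gives it total weight at least $N!/N^N\ge e^{-N}$.
Thus $D(G_\mu\|\mu^{\otimes N})\le D(G_\mu\|U_\mu)+N$.
By Lemma~\ref{lem:reg}, the average over $I$ in Eq.~\eqref{eq:deriv} is at most $\epsilon[3+D(G_\mu\|U_\mu)/N]$.

Put $\Xi(\sigma)=X_t(\sigma)-\langle X_t\rangle_{U_{\mu(\sigma)}}$.
Jensen's inequality gives $D(G_\mu\|U_\mu)\le\langle\Xi\rangle_{G_\mu}$.
Eq.~\eqref{eq:ibp} with $c=2$ then yields $\E\sum_\mu G_t(\mu)D(G_\mu\|U_\mu)\le4vN$.
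\end{proof}

\subsection{Fluctuations transverse to a subspace}

In this subsection we fix one sector $\mu$ and an arbitrary map $\phi$ into the unit ball.
Write $F=\log Z_\mu$, and let $G\propto U_\mu e^X$ be the Gibbs measure.
Let $\mu^{(p)}(a)$ be the fraction of $I\in\I$ with $\sigma_I=a$, which is the same for every $\sigma$ in the sector.
For $\mu^{(p)}(a)>0$, define
\begin{equation}
g_I(a)=\frac{G(\sigma_I=a)}{\mu^{(p)}(a)}.
\end{equation}
Call a law for the couplings \emph{admissible} if its density with respect to the Gaussian law is $e^\Psi$, where $\|\nabla_{J_I}\Psi\|\le2\gamma$ for every $I$.

The next estimate says that the disorder can raise the probability of $\sigma_I=a$ only by a factor of bounded second moment, however rare $a$ is.
Like the arguments of Ref.~\cite{BCHIM}, it rests on the symmetry of a sector under permutations.

\begin{lemma}\label{lem:density}
Under any admissible law, $\E\,g_I(a)^2\le A$, where $A=e^{36p^2v}$.
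\end{lemma}

\begin{proof}
For $I'\in\I$, put $\Delta_{I'}=\log G(\sigma_I=a)-\log G(\sigma_{I'}=a)$.
We have $\avg_{I'}G(\sigma_{I'}=a)=\mu^{(p)}(a)$.
Two applications of Jensen's inequality give
\[
g_I(a)^2\le\exp\big(2\avg_{I'}\Delta_{I'}\big)\le\avg_{I'}e^{2\Delta_{I'}}.
\]

Fix $I'$, and call a coupling \emph{local} if its tuple contains a site of $I$ or $I'$.
There are at most $2p^2|\I|/N$ local couplings.
Condition on all the others, and let $\E_0$ be the Gaussian average over the local ones.
Some permutation of the sites takes $I$ to $I'$ and fixes every site outside these two tuples.
It fixes the non-local couplings and permutes the local ones.
The two terms of $\Delta_{I'}$ therefore have the same law under $\E_0$, so $\E_0\Delta_{I'}=0$.

The gradient of $\Delta_{I'}$ in any one coupling is $\gamma$ times a difference of two conditional averages of $\phi$, and so has norm at most $2\gamma$.
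Hence both $\Delta_{I'}$ and $\Psi$ are $\ell$-Lipschitz in the local couplings, with $\ell^2=4\gamma^2\cdot2p^2|\I|/N=8p^2v$.
Gaussian concentration and Jensen's inequality give
\[
\E_0e^{2\Delta_{I'}+\Psi}\le e^{\E_0\Psi+(3\ell)^2/2}\le A\,\E_0e^{\Psi}.
\]
The conditional mean of $e^{2\Delta_{I'}}$ under the admissible law is thus at most $A$.
\end{proof}

Given a subspace $E\subset\mathcal H$, split each coupling into its components along $E$ and $E^\perp$, and write $J=J^\parallel+J^\perp$.

\begin{lemma}\label{lem:transverse}
Suppose that $\int(y\cdot\phi)^2\,d\mu^{(p)}\le\lambda$ for every unit vector $y\perp E$.
Then, for $0\le\theta\le1$,
\begin{equation}
\log\E\exp\Big[\theta\big(F-\E[F\mid J^\parallel]\big)\Big]\le\tfrac12\theta^2\lambda AvN.
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla_{J_I}F=\gamma\int\phi\,g_I\,d\mu^{(p)}$.
By Cauchy-Schwarz, its component in $E^\perp$ has squared norm at most $\gamma^2\lambda\int g_I^2\,d\mu^{(p)}$.
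Write $\nabla^\perp$ for the gradient in $J^\perp$.
Lemma~\ref{lem:density} shows that, under every admissible law,
\begin{equation}\label{eq:grad}
\E\|\nabla^\perp F\|^2\le\lambda AvN.
\end{equation}

Put $T=F-\E[F\mid J^\parallel]$.
Let $\tilde J$ be an independent copy of $J$, and set $J(s)=J^\parallel+sJ^\perp+\sqrt{1-s^2}\,\tilde J^\perp$.
The Gaussian covariance representation~\cite{BGH}, applied conditionally on $J^\parallel$, gives
\begin{equation}\label{eq:covrep}
\frac{d}{d\theta}\log\E e^{\theta T}=\theta\int_0^1\E_\theta\big[\nabla^\perp F(J)\cdot\nabla^\perp F(J(s))\big]\,ds,
\end{equation}
where $\E_\theta$ is the average over $(J,\tilde J)$ reweighted by $e^{\theta T(J)}/\E e^{\theta T}$.

Before reweighting, the pair $(J,J(s))$ is exchangeable.
Under $\E_\theta$, the density of $J(s)$ at a point $z$, relative to the Gaussian law, is therefore proportional to
\[
\E\exp\Big[\theta T\big(z^\parallel+sz^\perp+\sqrt{1-s^2}\,\tilde J^\perp\big)\Big].
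\]
Its logarithmic gradient in $z_I$ is a weighted average of contractions of $\theta\nabla_{J_I}T$, and $\|\nabla_{J_I}T\|\le2\gamma$.
So the law of $J(s)$ is admissible for every $s$, including $J(1)=J$.
By Cauchy-Schwarz and Eq.~\eqref{eq:grad}, the right side of Eq.~\eqref{eq:covrep} is at most $\theta\lambda AvN$.
Integrating in $\theta$ completes the proof.
\end{proof}

It remains to find subspaces that have small $\lambda$ and can be described by few letters.
The following is a version of the barrier argument of Batson, Spielman and Srivastava~\cite{BSS}, which was used for column selection in Ref.~\cite{BDM}.
We prove it in App.~\ref{app:barrier}.

\begin{lemma}\label{lem:anchors}
For any $\mu$ and $\phi$, there is a sequence $a^1,a^2,\ldots\in\A^p$ with the following property.
For every $k\ge1$, each unit vector $y$ orthogonal to $\phi(a^1),\dots,\phi(a^k)$ satisfies $\int(y\cdot\phi)^2\,d\mu^{\otimes p}\le2/k$.
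\end{lemma}

\subsection{Counting subspaces --- proof of the upper bound}

Set
\begin{equation}
B=4Av,\qquad r=\sqrt{p\alpha/B},
\end{equation}
and let $K\ge1$ be the smallest power of two with $Kr\ge1$.
Fix $\epsilon>0$, take $L$ from Lemma~\ref{lem:reg}, and put $\eta=\min(\epsilon,K^{-1/2})$.
None of these numbers depends on $N$ or on the model.
Enlarge $\mathcal H$ if necessary so that its dimension is at least $K+L^p$.
For each sector $\mu$, make the following choices.
\begin{itemize}
\item Choose $a^1,\dots,a^K$ by Lemma~\ref{lem:anchors}, applied to the original map $\phi$.
\item By Gram-Schmidt, with a fixed rule in case of linear dependence, choose orthonormal vectors $e_1,\dots,e_K$. The first $k$ of them depend only on $a^1,\dots,a^k$, and their span $E_k$ contains $\phi(a^1),\dots,\phi(a^k)$.
\item Extend these to an orthonormal family $e_1,\dots,e_{K+L^p}$ whose span contains all values of $\bar\phi^\mu$.
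\item Round the coordinates of each value of $\bar\phi^\mu$ in this family to a fixed finite $\eta$-net inside the unit ball of $\mathbb R^{K+L^p}$. This defines $\hat\phi^\mu$.
\end{itemize}
Call the list of rounded coordinates, together with the number of sites in each cell, the \emph{shape} of $\mu$.
The number of shapes is at most a constant times $(N+1)^L$, which is $e^{o(N)}$.

Let $F^\mu=\log\hat Z_\mu$.
Let $F^\mu_k$ be its conditional expectation given the components of the couplings in $E_k$, with $F^\mu_0=\E F^\mu$.
Apply Lemma~\ref{lem:coarse} once to $\Pi$ and once to each $U_\mu$.
With the probability weights $\rho(\mu)\propto\Pi(\mu)e^{d_\mu+F_0^\mu}$, this gives
\begin{equation}\label{eq:reduced}
\Err_0\le\frac1N\E\log\sum_\mu\rho(\mu)e^{F^\mu-F_0^\mu}+2\epsilon v(3+4v).
\end{equation}

We need two properties of the variables $F_k^\mu$.
The first is that there are few of them.
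A uniform arrangement of the letters induces a uniform arrangement of their cell labels.
Hence $F^\mu$ is a function of the Gaussians $J_I\cdot e_j$, and that function is determined by the shape.
Passing to $F_k^\mu$ integrates out those with $j>k$.
The random variables $F_0^\mu,\dots,F^\mu_k$ thus depend on $\mu$ only through its shape and $a^1,\dots,a^k$.
As $\mu$ varies, the number of distinct possibilities for them is at most
\begin{equation}\label{eq:count}
\exp\big[kp\alpha N+o(N)\big].
\end{equation}

The second is that they approximate $F^\mu$.
Let $1\le k\le K$, and let $y\perp E_k$ be a unit vector.
Averaging over cells cannot increase $\int(y\cdot\phi)^2d\mu^{\otimes p}$, so
\[
\int(y\cdot\hat\phi^\mu)^2\,d\mu^{\otimes p}\le\frac4k+2\eta^2\le\frac6k.
\]
For large $N$ we have $\mu^{(p)}\le(N^p/|\I|)\,\mu^{\otimes p}\le\frac43\mu^{\otimes p}$.
Lemma~\ref{lem:transverse} therefore applies to $\hat\phi^\mu$ with $\lambda=8/k$:
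\begin{equation}\label{eq:mgf}
\log\E e^{\theta(F^\mu-F_k^\mu)}\le\theta^2BN/k,\qquad0\le\theta\le1.
\end{equation}
For $2k\le K$, the same bound holds for $F_{2k}^\mu-F_k^\mu$ by the conditional Jensen inequality.

Now decompose $F^\mu-F_0^\mu$ along $k=1,2,4,\dots,K$:
\begin{equation}\label{eq:chain}
\begin{aligned}
\E\log\sum_\mu\rho(\mu)e^{F^\mu-F_0^\mu}\le{}&\E\max_\mu(F_1^\mu-F_0^\mu)+\sum_{k=1,2,4,\dots,K/2}\E\max_\mu(F_{2k}^\mu-F_k^\mu)\\
&+\log\sum_\mu\rho(\mu)\,\E e^{F^\mu-F_K^\mu}.
\end{aligned}
\end{equation}
The sum over $k$ is empty if $K=1$.
For the first term, ordinary Gaussian concentration and Eq.~\eqref{eq:count} give the bound $N\sqrt{2vp\alpha}+o(N)$, which is at most $N\sqrt{p\alpha B}+o(N)$.
For each term of the sum, use Eqs.~\eqref{eq:count} and~\eqref{eq:mgf} with $\theta=kr<1$:
\begin{equation}
\E\max_\mu(F_{2k}^\mu-F_k^\mu)\le\frac{2kp\alpha N+o(N)}{\theta}+\frac{\theta BN}{k}=3N\sqrt{p\alpha B}+o(N).
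\end{equation}
By Eq.~\eqref{eq:mgf} with $\theta=1$, the last term of Eq.~\eqref{eq:chain} is at most $BN/K\le BrN=N\sqrt{p\alpha B}$.

All the $o(N)$ terms are uniform over the models considered.
Insert these bounds into Eq.~\eqref{eq:reduced}, let $N\to\infty$, and then let $\epsilon\to0$:
\begin{equation}
\omega(v,\alpha)\le(2+3\log_2K)\sqrt{p\alpha B}.
\end{equation}
Since $K\le\max(1,2/r)$ and $B=4ve^{36p^2v}$, this proves Theorem~\ref{thm:upper}.

\section{Conclusion}

For Gaussian mean-field models with bounded variance per site, the worst-case error of the min-max prescription is governed by the information in a single spin, $\log|\A|$.
The number of conventional order parameters may be far larger than $N$ without harm.
Once $\log|\A|$ is proportional to $N$, the conventional order parameter can itself become a spin glass, and the prescription misses the resulting free energy.

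Our bounds differ by a factor $\log(1/\alpha)$, which comes from the sum over scales in Eq.~\eqref{eq:chain}.
We expect that it can be removed, but have not proved this.
We have also located the temperature threshold $v\asymp\log(1/\alpha)$ only up to a constant factor.
Finally, our arguments need nonnegative weights $\Pi$, so they do not cover coherent-state path integrals with complex weights.

\appendix

\section{Proof of the regularity lemma}\label{app:regularity}

We prove Lemma~\ref{lem:reg}.
Given $\delta>0$, we first construct a partition such that
\begin{equation}\label{eq:cut}
\Big\|\int(\phi-\bar\phi)(a)\prod_{j=1}^pf_j(a_j)\,dP^{\otimes p}(a)\Big\|\le\delta\qquad\text{for all }f_j:\A\to[0,1].
\end{equation}
The left side is convex in each $f_j$, so it suffices to consider indicator functions.
Start from the trivial partition.
If the indicators of $S_1,\dots,S_p$ violate Eq.~\eqref{eq:cut}, refine the partition by these sets.
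The new $\bar\phi$ is at distance more than $\delta$ from the old one in $L^2(P^{\otimes p})$.
By orthogonality, its squared norm is larger by more than $\delta^2$.
That squared norm never exceeds 1, so the process stops with at most $2^{p/\delta^2}$ cells.

Now let $D(G\|P^{\otimes N})=\Lambda N<\infty$.
Draw $\sigma$ from $G$, and reveal its sites in a uniformly random order $i_1,i_2,\dots$.
Consider the conditional law of $\sigma_{i_{k+1}}$ given the order and the first $k$ revealed spins.
Let $D_k$ be its mean relative entropy with respect to $P$.
The chain rule gives $\sum_{k=0}^{N-1}D_k=\Lambda N$.
By convexity of relative entropy and the symmetry of the order, $D_k$ is non-decreasing.
Hence $D_k\le2\Lambda$ for $k\le N/2$.
With $n=\lfloor N/(2p)\rfloor$, there is then some $k\in\{0,p,\dots,(n-1)p\}$ for which $D_{k+p}-D_k\le2\Lambda/n$.

Take this $k$, and let $I=(i_{k+1},\dots,i_{k+p})$, which is uniform on $\I$.
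Let $G_*$ be the conditional law of $\sigma_I$ given the order and the first $k$ spins, and let $G_1,\dots,G_p$ be its marginals.
The chain rule gives
\[
\E D\Big(G_*\Big\|\bigotimes_jG_j\Big)=\sum_{j=0}^{p-1}(D_{k+j}-D_k)\le\frac{2p\Lambda}{n}.
\]
By Pinsker's inequality, $\E\|G_*-\bigotimes_jG_j\|_1\le2\sqrt{p\Lambda/n}$.

Let $h_j=dG_j/dP$ and $u>1$.
Since $\int h_j\log^+h_j\,dP\le D(G_j\|P)+1$, we have $\E G_j(h_j>u)\le(2\Lambda+1)/\log u$.
Eq.~\eqref{eq:cut} applies to the functions $f_j=u^{-1}h_j\mathbf 1(h_j\le u)$.
Using $\|\phi-\bar\phi\|\le2$, we conclude that
\[
\avg_I\big\|\langle(\phi-\bar\phi)(\sigma_I)\rangle_G\big\|\le\E\Big\|\int(\phi-\bar\phi)\,dG_*\Big\|\le4\sqrt{\frac{p\Lambda}{n}}+\frac{2p(2\Lambda+1)}{\log u}+u^p\delta.
\]
Choose $u$ large, then $\delta$ small, and then $N_0$ large, all depending only on $p$ and $\epsilon$.
The right side is then at most $\epsilon(1+\Lambda)$ for every $\Lambda\ge0$.

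\section{Choosing the subspaces}\label{app:barrier}

We prove Lemma~\ref{lem:anchors}.
Let $V_k$ be the orthogonal complement of $\phi(a^1),\dots,\phi(a^k)$, and let $u_k(a)$ be the projection of $\phi(a)$ onto $V_k$.
Put $S_k=\int u_ku_k^{\mathsf T}\,d\mu^{\otimes p}$, regarded as an operator on $V_k$.
We choose the $a^k$ inductively so that
\begin{equation}\label{eq:barrier}
1-\tfrac k2S_k\succ0,\qquad\operatorname{tr}\big[S_k(1-\tfrac k2S_k)^{-1}\big]\le1.
\end{equation}
This holds for $k=0$ because $\|\phi\|\le1$.
It implies that every eigenvalue $s$ of $S_k$ satisfies $s\le1-ks/2$.
Hence $s\le2/(k+2)$, which gives the lemma.

Suppose that Eq.~\eqref{eq:barrier} holds for $k$.
If $S_k=0$, any choice of $a^{k+1}$ will do.
Otherwise put $\Omega=(1-\frac k2S_k)^{-1}$ and $\Omega'=(1-\frac{k+1}2S_k)^{-1}$.
The inequality $s\le1-ks/2$ gives $\Omega\preceq\Omega'\preceq2\Omega$.
Therefore
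\begin{equation}\label{eq:shift}
\operatorname{tr}(S_k\Omega')\le2,\qquad\operatorname{tr}(S_k\Omega')=\operatorname{tr}(S_k\Omega)+\tfrac12\operatorname{tr}(S_k^2\Omega\Omega')\le1+\tfrac12\operatorname{tr}\big[(S_k\Omega')^2\big].
\end{equation}

For $u=u_k(a)\ne0$, the compression of $1-\frac{k+1}2S_k$ to the complement of $u$ is positive definite.
Its inverse, extended by zero, is $\Omega'-\Omega'uu^{\mathsf T}\Omega'/(u^{\mathsf T}\Omega'u)$.
Choosing $a^{k+1}=a$ thus makes the trace in Eq.~\eqref{eq:barrier} at step $k+1$ equal to
\[
\operatorname{tr}(S_k\Omega')-\frac{u^{\mathsf T}\Omega'S_k\Omega'u}{u^{\mathsf T}\Omega'u}.
\]
Under $\mu^{\otimes p}$, the numerator has mean $\operatorname{tr}[(S_k\Omega')^2]$, and the denominator has mean $\operatorname{tr}(S_k\Omega')\le2$.
For some $a$, the ratio is therefore at least $\frac12\operatorname{tr}[(S_k\Omega')^2]$.
By Eq.~\eqref{eq:shift}, this choice completes the induction.

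\section{Uniformity in the alphabet}\label{app:uniform}

We prove Theorem~\ref{thm:uniform}.
First consider models with a fixed number $L$ of letters.
Up to an isometry, $\phi$ takes values in the unit ball of $\mathbb R^{L^p}$, so the pairs $(\mu,\phi)$ form a compact set.
By Eq.~\eqref{eq:interp}, $N^{-1}\E\log Z_\mu$ is Lipschitz in $\phi$, uniformly in $N$ and $\mu$.
Together with Eq.~\eqref{eq:W}, this shows that it tends to $W(\mu,\phi)$ along every sequence $(\mu_N,\phi_N)\to(\mu,\phi)$.
A diagonal argument shows that $W$ is jointly continuous, and compactness then makes the convergence uniform.

For part (a), take any model and any sector $\mu$ of size $N\ge N_0$.
Apply Lemma~\ref{lem:coarse} with $\Pi=U_\mu$ and $\hat\phi^\mu=\bar\phi^\mu$, at size $N$ and at size $kN$, using the same cells.
The constants $d_\mu$ per site agree up to $O(1/N)$.
By the previous paragraph, the two $L$-letter free energies per site agree up to $o(1)$, uniformly in $k$ and in the model.
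Letting $k\to\infty$ gives
\[
|N^{-1}\E\log Z_\mu-W(\mu)|\le2\epsilon v(3+4v)+o(1).
\]
Since $\epsilon$ is arbitrary, part (a) follows.

For part (b), put $\psi=\|\phi\|^2$, and apply Lemma~\ref{lem:reg} to $P$ and the map $(\phi,\psi)/\sqrt2$.
Use Eq.~\eqref{eq:interp} with $\hat X$ built from $\bar\phi$, and with
\[
d(\sigma)=\frac{vN}2\avg_I\big(\bar\psi-\|\bar\phi\|^2\big)(\sigma_I)\in\Big[0,\frac{vN}2\Big].
\]
The derivative is
\[
\frac{vN}2\,\E\avg_I\Big(\langle(\bar\psi-\psi)(\sigma_I)\rangle_t+\|\langle\phi(\sigma_I)\rangle_t\|^2-\|\langle\bar\phi(\sigma_I)\rangle_t\|^2\Big).
\]
Eq.~\eqref{eq:ibp} gives $\E D(G_t\|P^{\otimes N})\le3vN$.
By Lemma~\ref{lem:reg}, the derivative is $O(\epsilon N)$, with a constant depending only on $v$.

At $t=1$ we have an $L$-letter model, whose single-site law $\bar P$ is the law of the cell label.
For a distribution $w$ on the cells, let
\[
\Theta(w)=W(w,\bar\phi)+\frac v2\int(\bar\psi-\|\bar\phi\|^2)\,dw^{\otimes p}.
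\]
In this model, $N^{-1}\E\log Z$ tends to $\max_w[\Theta(w)-D(w\|\bar P)]$, uniformly in $\bar\phi$, $\bar\psi$ and $\bar P$.
The upper bound follows from Gaussian concentration, since there are at most $(N+1)^L$ sectors and sector $w$ has weight at most $e^{-ND(w\|\bar P)}$.
The lower bound follows from $\Err_0\ge0$, the Gibbs variational principle with trial measure $w^{\otimes N}$, and the equicontinuity of the functions $\Theta$.

The original sequence $N^{-1}\E\log Z$ is therefore Cauchy, uniformly over $\A$, $\phi$ and $P$.
For a fixed model, the last paragraph applied with one cell per letter identifies the limit as $\max_\mu[W(\mu)-D(\mu\|P)]$.
This proves part (b).

\end{document}
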